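# A Gap Theorem for LTLf Modulo Theories with Uninterpreted Unary Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability in LTLf Modulo Theories (LTLf^MT) can be semi-decided by looking for models of increasing length. We determine how far this search has to go when formulas may use quantifiers and uninterpreted unary predicates. The answer covers every theory over a finite one-sorted signature with equality. It depends on the *height* of the theory, which is the number of nested equivalence relations needed to describe its structures. At finite height $h\ge1$, shortest models have $h$-fold exponential length in the worst case, and satisfiability is decidable whenever the theory is. At infinite height, there is no computable bound, and satisfiability is undecidable with two data variables. No theory lies in between.

## 1 Introduction

LTLf Modulo Theories [Geatti et al., 2022] describes finite sequences of data values, using first-order formulas to relate the current values to the next ones. Its authors give an SMT-based procedure whose $k$-th round looks for a model with $k+1$ states. The procedure supports quantified formulas. Their proof that the logic is more expressive than LTLf combines a quantifier with an uninterpreted unary predicate.

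On unsatisfiable formulas the procedure may run forever, and over arithmetic this cannot be avoided. The logic is defined over an *arbitrary* theory, however. One may therefore ask over which theories the procedure can be made to terminate, and how many rounds it then needs.

We answer both questions for formulas with quantifiers and uninterpreted unary predicates, over finite one-sorted signatures with equality. To each theory we assign a height $h\in\mathbb N\cup\{\infty\}$. For $1\le h<\infty$, the worst-case number of rounds is a tower of exactly $h$ exponentials. For $h=\infty$, satisfiability is undecidable. Thus, if any algorithm decides the logic over a theory, so does the original procedure with an elementary cutoff. The lower bounds hold for *each* theory of the given height.

Earlier work gives sufficient conditions on either side. Finite memory, bounded lookback and local finiteness lead to decidable cases [Geatti et al., 2023; Gianola et al., 2026], and a counting mechanism in the domain leads to undecidability [Demri and D'Souza, 2007]. Our condition is both necessary and sufficient. It comes from graph theory, where finite height is called *bounded shrub-depth* [Ganian et al., 2019]. The closest result is that of Ossona de Mendez et al. [2022], refined by Mählmann [2025]: a class of finite graphs has bounded shrub-depth unless a first-order formula defines arbitrarily long paths in its colourings. We need this for infinite structures and all arities, along with the exact height, and we give a full proof.

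Section 2 states the classification, and Section 3 describes the structure of theories. Sections 4 and 5 give the lower and upper bounds, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 LTLf Modulo Theories with Unary Predicates

We begin with an example. The ordered set $(\mathbb Q,<)$ has no successor function. With an uninterpreted predicate $P$, however, we can write
$$S(u,v):=P(u)\wedge P(v)\wedge u<v\wedge\forall w\,(P(w)\to w\le u\vee v\le w).$$
Now $S(x,\bigcirc x)$ moves $x$ one step along $P$, so $x$ can act as a counter. We will see that only very simple theories escape such a construction.

**Syntax and semantics.** A *theory* $\mathcal T$ is a nonempty class of structures over a finite one-sorted signature $\Sigma$ with equality. It is *decidable* if one can decide whether a first-order sentence holds in some member. The signature $\Sigma^+$ adds countably many unary predicates, and $\mathcal T^+$ consists of all $\Sigma^+$-expansions of members of $\mathcal T$.

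An LTLf^MT formula is built from first-order $\Sigma^+$-formulas with $\wedge$, $\vee$ and the temporal operators $\mathsf X,\widetilde{\mathsf X},\mathsf U,\mathsf R$. Its free variables are the *data variables*. Temporal operators do not occur under quantifiers. A *word* consists of one structure of $\mathcal T^+$ and a finite nonempty sequence of valuations of the data variables.

The term $\bigcirc x$ and its weak variant denote the next value of $x$. At the last position, an atom with a strong next term is false, and an atom with weak next terms but no strong one is true. The temporal operators have their LTLf meaning.

The *size* of a formula is its number of symbols. Let $L_{\mathcal T}(n)$ be the largest length of a shortest model, among formulas of size at most $n$ that are satisfiable modulo $\mathcal T^+$. We put $\exp_0(n)=n$ and $\exp_{h+1}(n)=2^{\exp_h(n)}$.

Fix finitely many first-order formulas without next terms, and record which of them hold at each position of each model of $\phi$. The resulting language is a *Boolean abstraction* of $\phi$. The formulas $\exists x\,P(x)$ give the definition of Geatti et al. [2022]. We also allow formulas such as $P(x)$.

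**Height.** When discussing structures, we replace functions and constants by their graphs. We fix a bound $r\ge2$ on the resulting arities.

**Definition 1.** A *tree model* of height $h$ with $q$ colours for a structure $A$ consists of equivalence relations $E_1\supseteq\dots\supseteq E_h$ on $A$ and a $q$-colouring of $A$. The atomic type of every tuple, equalities included, must be determined by its *pattern*: the colours of its entries, and which pairs of entries belong to which $E_i$.

The *height* of $\mathcal T$ is the least $h$ such that, for some $q$, every member has such a tree model. It is $\infty$ if there is no such $h$.

Two elements of one $E_h$-class with the same colour must be equal. Hence height $0$ means that the structures have bounded size. Pure equality has height $1$. By the results below, the theory of $k$ nested equivalence relations has height $k+1$, and $(\mathbb Q,<)$ has infinite height.

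**Theorem 1 (Classification).** *Let $\mathcal T$ be a theory of height $h$ over a finite one-sorted signature with equality.*

1. *If $h=\infty$, then LTLf^MT satisfiability modulo $\mathcal T^+$ is undecidable, $L_{\mathcal T}$ has no computable upper bound, and some Boolean abstraction is not context-free. Two data variables suffice for all three claims.*
2. *If $1\le h<\infty$, there are $c,c'>0$ such that, for all large $n$,*
$$\exp_h(cn)\le L_{\mathcal T}(n)\le\exp_h(c'n^2).$$
*One data variable suffices for the lower bound. If $h=0$, then $L_{\mathcal T}(n)\le2^{O(n^2)}$.*
3. *If $h<\infty$, then all Boolean abstractions are regular, and satisfiability modulo $\mathcal T^+$ is decidable if and only if $\mathcal T$ is decidable.*

## 3 The structure of a theory

The lower bounds use two kinds of definable objects.

**Definition 2.** The theory $\mathcal T$ *counts* if there is a first-order $\Sigma^+$-formula $S(u,v)$ with the following property. For arbitrarily large $m$, some member of $\mathcal T^+$ has distinct elements $a_0,\dots,a_m$ such that $S$ defines exactly $\{(a_i,a_{i+1}):i<m\}$.

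The theory *defines trees of height $h$* if there are first-order $\Sigma^+$-formulas $K(u),D_1(u,v),\dots,D_h(u,v)$ with the following property. For arbitrarily large $m$, in some member of $\mathcal T^+$, the set $K$ can be identified with $\{1,\dots,m\}^h$ so that $D_j$ means agreement on the first $j$ coordinates.

**Theorem 2.** *If $\mathcal T$ does not count, then its height $h$ is finite. If moreover $h\ge1$, then $\mathcal T$ defines trees of height $h$.*

The proof first separates any element from an elementary substructure that omits it, using a definable set that interacts with its complement in a bounded way. Repeating the separation yields a tree model. We then make this tree definable and remove its unnecessary levels.

Several ideas are borrowed. Lemmas 3 and 4 are versions of results of Baldwin and Shelah [1985]. The limit argument of Lemma 9 follows the treatment of the Flipper game by Gajarský et al. [2023]. Przybyszewski and Toruńczyk [2025] extend that approach to all arities, for separation at each fixed radius.

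For finite graphs, tree models were recovered from the graph by Gajarský and Kreutzer [2020]. The finite levels were classified under monadic second-order transductions by Ganian et al. [2019], building on Blumensath and Courcelle [2010].

## 4 Lower bounds

**Theorem 3.** *If $\mathcal T$ counts, then the conclusions of Theorem 1(1) hold.*

*Proof.* Take a two-counter machine with states $0,\dots,s-1$, started in state $0$ with empty counters. Let $S$ be as in Definition 2, and let $Z,Q_0,\dots,Q_{s-1}$ be fresh predicates. The sentence $Ax$ says that:

- $S$ is a partial injective function;
- exactly one element $z_0$ satisfies $Z$, and it has no $S$-predecessor;
- the $Q_j$ partition the domain, $Q_0(z_0)$ holds, and $S$ leads from $Q_j$ to $Q_{j+1\bmod s}$.

In any model of $Ax$, the successive $S$-images $z_0,z_1,\dots$ are distinct. Represent the configuration $(j,c_1,c_2)$ by $x=z_{sc_1+j}$ and $y=z_{c_2}$.

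The state is read from $Q_j(x)$. A zero test asks whether a variable is a fixed number of steps from $z_0$. An instruction moves each variable a fixed number of steps. So a first-order formula $Tr(x,y,\bigcirc x,\bigcirc y)$ describes one transition. Consider
$$Ax\wedge Z(x)\wedge Z(y)\wedge\big(Tr\ \mathsf U\ (Q_{\rm halt}(x)\wedge\widetilde{\mathsf X}\bot)\big).$$
Every model describes a halting run, with one position per configuration. Conversely, every halting run fits on a long enough path. As halting is undecidable [Minsky, 1967], so is satisfiability. A computable bound on $L_{\mathcal T}$ would bound halting times, so there is none.

Finally, take a nondeterministic machine that sets a counter to $1$, doubles it any number of times, and halts. The lengths of its halting runs form an infinite set with unbounded gaps. By the pumping lemma, no context-free language has these lengths. ∎

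The next proof uses nested sets as numerals, in the manner of Frick and Grohe [2004].

**Theorem 4.** *If $\mathcal T$ defines trees of height $h\ge1$, then for every $n\ge1$ there is a satisfiable formula of size $O(n)$, with one data variable, whose models all have length at least $\exp_h(n-1)$.*

*Proof.* Require $K$ to be nonempty and the $D_j$ to be nested equivalence relations on it. For $a\in K$, let $v_h(a)$ be the $n$-bit number given by fresh predicates $B_1,\dots,B_n$. For $1\le j<h$, let
$$v_j(a)=\{v_{j+1}(b):b\in K,\ D_j(a,b)\}.$$
Thus $v_j$ takes values in $V_j$, where $V_h=\{0,\dots,2^n-1\}$ and $V_j$ consists of the nonempty subsets of $V_{j+1}$. By induction, $|V_1|>\exp_h(n-1)$.

Order two sets according to which contains the greatest element of their symmetric difference. Equality and order on each $V_j$ are then expressed by formulas of size $O(n)$, since $h$ is fixed. Successor modulo $2^n$ also has size $O(n)$: the first bit flips, and bit $i+1$ flips exactly when bit $i$ goes from $1$ to $0$.

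Require the values of $v_h$ to be closed under this successor. For $j<h$ and all $a,b\in K$, require $\{v_{j+1}(b)\}$ and $v_j(a)\cup\{v_{j+1}(b)\}$ to be values of $v_j$. These sentences force each $v_j$ to be onto.

They can be satisfied on $\{1,\dots,m\}^h$ for large $m$. Distribute all values of $V_1$ over the $D_1$-classes. Then distribute all members of each class's value over its subclasses, and continue downwards.

Lastly, require $x\in K$ to start with the least $v_1$-value and to move to the next value until it reaches the greatest. This takes $|V_1|$ positions. ∎

## 5 Upper bounds

**Theorem 5.** *If $\mathcal T$ has finite height $h$, then $L_{\mathcal T}(n)\le\exp_{\max(h,1)}(O(n^2))$, and the conclusions of Theorem 1(3) hold.*

*Proof of Theorem 1.* If $h=\infty$, then $\mathcal T$ counts by Theorem 2, and Theorem 3 applies. If $h<\infty$, Theorem 5 gives item 3 and the upper bounds. In particular, $\mathcal T$ does not count, by Theorem 3. Theorems 2 and 4 then give the lower bound. ∎

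**Sharpness.** Two data variables cannot be reduced to one in the undecidability result. The structure $(\mathbb N,<)$ counts. With one data variable, however, satisfiability is reachability in the product of a finite automaton with a definable graph on $\mathbb N$. This is expressible in monadic second-order logic, with the predicates existentially quantified, and hence decidable [Büchi, 1962].

The predicates cannot be dropped either. In $(\mathbb Q,<)$, tuples of the same order type are related by an automorphism. The shortening argument of Theorem 5 therefore gives decidability, although the height is infinite.

Nor can the quantifiers be dropped. A quantifier-free formula sees only the finitely many values in a word. Over $(\mathbb Q,<)$ we may thus assume that every combination of its predicates is dense, and argue in the same way with coloured order types.

## 6 Conclusions

With quantifiers and uninterpreted unary predicates, the height of a theory determines how long the search for an LTLf^MT model must run. The bound is either a tower of fixed height or not computable. In particular, no theory of the kind considered here gives a tower of growing height or an Ackermannian bound.

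Our formulas use an unbounded supply of unary predicates. We have not determined the bounds for a fixed number of predicates, or for quantifier-free formulas.

## A Proofs

### Upper bounds

A tree model of height $h$ gives a rooted tree. Its nodes at level $i\le h$ are the $E_i$-classes, where $E_0$ is the total relation. Its nodes at level $h+1$ are the elements.

We use capped counting, as in Gajarský and Hliněný [2015]. Fix finitely many unary predicates and a number $t\ge1$. The *$t$-type* of an element is its colour together with the predicates it satisfies. The $t$-type of an inner node records its number of children of each $t$-type, capped at $t$.

The *span* of a tuple consists of the root, the entries and their ancestors. Write $\bar a\approx\bar b$ if $a_i\mapsto b_i$ extends to an isomorphism of spans that preserves $t$-types. The two tuples may lie in different trees.

**Lemma 1.** *Let $\bar a\approx\bar b$ have length $k<t$. For every $c$ there is $c'$ with $\bar ac\approx\bar bc'$. Hence $\bar a$ and $\bar b$ satisfy the same formulas of quantifier rank at most $t-k$ over the $E_i$, the colours and the predicates.*

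*Proof.* Assume that $c$ is not an entry of $\bar a$. Its branch leaves the span at a node $v$, through a child of some type $\tau$. Suppose the span contains $u\le k$ children of $v$ of that type. Then $v$ has at least $u+1\le t$ such children, and so does the corresponding node $v'$. Choose one outside the span of $\bar b$, and descend through nodes of the same types as those on the branch of $c$. The second claim follows by induction on the formula. ∎

The relations of $\Sigma$ have quantifier-free definitions in a tree model. Within one structure, Lemma 1 therefore applies to $\Sigma^+$-formulas too.

*Proof of Theorem 5.* Let $\phi$ have size $n$ and $k$ data variables. Each of its first-order parts acts as an ordinary formula in two consecutive valuations, or in one valuation at the last position. After functions are eliminated, these formulas have quantifier rank $O(n)$. Choose $t=O(n)$ greater than this rank plus $2k$.

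*Length.* There are at most $(2^n+1)^q$ types at level $h$. If a level has $N$ types, the level above has at most $(t+1)^N$. A fixed structure has only one root type, so its $k$-tuples fall into at most $\exp_{\max(h,1)}(O(n^2))$ classes of $\approx$.

Take a shortest model $\bar a_0,\dots,\bar a_{m-1}$. Suppose that $i<j$, that $\bar a_i\approx\bar a_j$, and that the same subformulas hold at $i$ and $j$. Put $\bar a'_j=\bar a_i$. By Lemma 1, we can successively choose tuples with $\bar a'_l\bar a'_{l+1}\approx\bar a_l\bar a_{l+1}$ for $l\ge j$.

The word $\bar a'_j,\dots,\bar a'_{m-1}$ satisfies the subformulas that held at $j$, which are those that held at $i$. So it can replace the suffix from $i$, giving a shorter model. Hence $m$ is at most $2^n$ times the number of classes.

*Regularity.* Enlarge $t$ and the set of predicates to cover the formulas of the abstraction. For a structure, form a graph on the $\approx$-classes of $k$-tuples, with an edge for each pair of tuples. Label vertices and edges with the truth values of the relevant first-order formulas. By Lemma 1, every path comes from a word over that structure.

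Only finitely many labelled graphs arise. In each, the paths that satisfy the LTLf skeleton of $\phi$ form a regular language. The abstraction is a finite union of homomorphic images of these languages.

*Decidability.* Deciding $\mathcal T$ is a special case of the problem. Conversely, having a model within the length bound is expressed by a computable first-order sentence $\psi$, with extra predicates $\bar P$. It suffices to compute a $\Sigma$-sentence equivalent to $\exists\bar P\,\psi$ on $\mathcal T$.

Let $t$ exceed the rank of $\psi$, let $s$ be the number of $t$-types with $\bar P$, and put $t'=ts$. We claim that the $t'$-type of a node without $\bar P$ determines which $t$-types it can acquire when $\bar P$ is chosen.

Argue upwards. Take two nodes of equal $t'$-type, with $\bar P$ chosen below the first, and consider their children of one $t'$-type. If there are fewer than $t'$, copy the acquired types along a bijection. Otherwise some acquired type occurs at least $t$ times under the first node. Under the second, reproduce each acquired type with its multiplicity capped at $t$, and give that frequent type to all remaining children. This proves the claim.

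Let $\Theta$ be the signature of tree models with the given $h$ and $q$, and let the sentence $\sigma(\Theta)$ say that $\Theta$ is a tree model. By the claim and Lemma 1, the truth of $\exists\bar P\,\psi$ depends only on the $t'$-type of the root and on the quantifier-free definitions of $\Sigma$.

These data range over a finite set and are first-order definable. Each case can be tested on a finite tree with at most $t'$ children of each type. So we can compute a sentence $\alpha(\Theta)$ equivalent to $\exists\bar P\,\psi$ under $\sigma(\Theta)$. For a disjoint copy $\Theta'$,
$$\sigma(\Theta)\wedge\alpha(\Theta)\ \models\ \sigma(\Theta')\to\alpha(\Theta').$$
A Craig interpolant is the required $\Sigma$-sentence, and one can be found by enumerating proofs. ∎

### Stability

**From now on, $\mathcal T$ does not count.** Let $\mathrm{Th}(\mathcal T)$ be the set of sentences true in all its members. A fixed number of parameters can always be replaced by singleton predicates.

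**Lemma 2.** *Let $N\models\mathrm{Th}(\mathcal T)$, and let $\eta(u,v)$ be a $\Sigma^+$-formula. There is a bound on the length of induced paths in the graphs defined in $N$ by $\eta(u,v)\vee\eta(v,u)$, over all interpretations of the extra predicates by finite sets.*

*Proof.* Mark the vertices of an induced path with three more predicates, according to their position modulo $3$. A fixed formula $S$ then defines exactly the directed path. The existence of finite sets of given sizes for which $S$ defines a path of a given length is a $\Sigma$-sentence. If it holds in $N$, it holds in a member of $\mathcal T$. Unbounded lengths would therefore make $\mathcal T$ count. ∎

A *ladder* for $\varphi(\bar x,\bar y)$ is a sequence $(\bar a_i,\bar b_i)$ such that $\varphi(\bar a_i,\bar b_j)$ is true for $i<j$ and false for $i>j$.

**Lemma 3.** *No formula has arbitrarily long ladders in $\mathcal T^+$. Hence every model of $\mathrm{Th}(\mathcal T)$ is stable.*

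*Proof.* Take a counterexample with the fewest free variables $x_1,\dots,x_n$, and write $\bar a_i\bar b_i=(c_i^1,\dots,c_i^n)$. By Ramsey's theorem, we may assume that the value of $\varphi(c^1_{i_1},\dots,c^n_{i_n})$ depends only on the order type of $(i_1,\dots,i_n)$, in the same way for all the ladders.

Suppose that two order types with pairwise distinct indices have different values. Then two such types differ by an adjacent transposition. Fix the other variables as parameters near the ends of the ladder. We obtain a formula $\varphi'(x,y)$ and, after thinning, arbitrarily long sequences with $\varphi'(a_i,b_j)$ if and only if $i\le j$. Mark both sequences. The formula "some marked $b$ satisfies $\varphi'(u,b)\wedge\neg\varphi'(v,b)$" orders the $a_i$. Its successor relation shows that $\mathcal T$ counts.

So all order types with distinct indices have the same value $w$. Consider the order types in which no index of $\bar x$ equals an index of $\bar y$. By the ladder property, one of them has value different from $w$. Choose such a type with the most distinct indices. It has a maximal block $B$ of at least two variables sharing an index, say including $x_1,x_2$, and $B$ lies within $\bar x$ or within $\bar y$.

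Fix the variables outside $B$ near the ends, in the prescribed order. On the middle of the ladder, the value now differs from $w$ exactly when all indices of $B$ coincide. Mark the middle elements of each coordinate, and quantify over the other variables of $B$. This gives a formula $\mu$ such that $\mu(c_i^1,x_2)$ holds exactly for $x_2=c_i^2$. Then $\exists x_2(\mu\wedge\varphi)$ is a counterexample with fewer variables. ∎

We now work inside a sufficiently saturated infinite model of $\mathrm{Th}(\mathcal T)$. A *model* is a small elementary substructure of it. We use the following standard facts about forking independence $\perp$ in stable theories [Pillay, 1996, Ch. 1; Tent and Ziegler, 2012, Ch. 8].

- **(S1)** Independence is invariant, symmetric and of finite character. We have $A\perp_DBC$ if and only if $A\perp_DB$ and $A\perp_{DB}C$. Every type over $D$ has a realisation independent over $D$ from any given set.
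- **(S2)** Over a model $M$, we have $\bar c\perp_MB$ if and only if $\mathrm{tp}(\bar c/MB)$ is finitely satisfiable in $M$. In that case $\mathrm{tp}(\bar c/M)$ determines $\mathrm{tp}(\bar c/MB)$.
- **(S3)** For each $\alpha(\bar x,\bar y)$ there is a fixed Boolean combination of formulas $\alpha(\bar w_i,\bar y)$ with the following property. For every model $M$ and tuple $\bar c$, some choice of the $\bar w_i$ in $M$ gives a formula $\alpha_{\bar c}(\bar y)$ such that $\alpha(\bar c,\bar e)\leftrightarrow\alpha_{\bar c}(\bar e)$ whenever $\bar c\perp_M\bar e$. This includes all $\bar e$ in $M$.

Parameters from $M$ in $\alpha$ are treated as part of $\bar y$. Since $M$ is a model, $\alpha_{\bar c}$ is determined up to equivalence by its values on $M$.

**Lemma 4.** *If $A\perp_DB$ and $c$ is an element, then $Ac\perp_DB$ or $A\perp_DBc$.*

*Proof.* By (S1), a counterexample satisfies $A\perp_DB$, $c\not\perp_{DA}B$ and $c\not\perp_{DB}A$, and we may take $A,B$ finite. Choose one with $|A|+|B|$ least.

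Suppose $A=A'\cup\{a\}$, where $a\notin A'\ne\emptyset$. If $c\not\perp_{DA'B}a$, then $\{a\},B$ form a smaller counterexample over $DA'$. Otherwise (S1) gives $c\not\perp_{DB}A'$ and $c\not\perp_{DA'}B$, so $A',B$ form one over $D$. Hence $A=\{a\}$, and likewise $B=\{b\}$.

Replace $D$ by a model containing $D$ and independent from $abc$ over $D$. By (S1), we still have $a\perp_Db$, $a\not\perp_Dbc$ and $b\not\perp_Dac$.

By (S1) and (S3), some formula $\alpha$ over $D$ satisfies $\alpha(a,b,c)\wedge\neg\alpha_a(b,c)$. This conjunction fails for $(a',b',c')$ whenever $a'\equiv_Da$ and $a'\perp_Db'c'$. Conjoin it with the corresponding formula for $b$, and call the result $\gamma$.

Take a $D$-independent family of copies $a_0,\dots,a_m$ of $a$ and $b_0,\dots,b_m$ of $b$. These are distinct, since $a,b\notin D$. Choose $c_{ij}$ with $a_ib_jc_{ij}\equiv_Dabc$, independent from the family over $Da_ib_j$. For $k\ne i$, (S1) gives $a_k\perp_Db_lc_{ij}$, and symmetrically for $l\ne j$. Therefore
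$$\gamma(a_k,b_l,c_{ij})\iff(k,l)=(i,j).$$
Mark the $a_i$, the $b_i$, and the elements $c_{ii},c_{i+1,i}$ by three finite predicates. Using $\gamma$, a fixed formula defines the path $a_0,b_0,a_1,b_1,\dots$. This contradicts Lemma 2. ∎

### Separating an element from a model

Fix models $M\prec N$ and $a\in N\setminus M$. Write $\mathrm{atp}$ for atomic types. Call $\bar c,\bar e$ *free* if $\mathrm{atp}(\bar c\bar e/M)$ is the atomic type of some pair of tuples independent over $M$. Freeness is equivalent to each of the following.

- **(F1)** For every finite $B\subseteq M$, some $\bar m$ in $M$ has $\mathrm{atp}(\bar c\bar m/B)=\mathrm{atp}(\bar c\bar e/B)$.
- **(F2)** For every atom $\alpha$ over $M$, we have $\alpha(\bar c,\bar e)\leftrightarrow\alpha_{\bar c}(\bar e)$.

Indeed, freeness gives (F1) by (S2). The equivalence in (F2) is quantifier-free and holds for tuples of $M$ in place of $\bar e$, so (F1) gives (F2). Under (F2), a copy of $\bar c$ independent from $\bar e$ witnesses freeness.

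By (F2), the atomic type over $M$ of a free pair is determined by those of its two parts.

A nonempty set of at most $r$ elements of $N$ is *tied* if it cannot be divided into two nonempty free parts. Let $G$ be the graph on $N$ joining any two elements of a tied set, and let $Y$ be the component of $a$. The elements of $M$ are isolated, so $Y\cap M=\emptyset$.

**Lemma 5.** *If $C\subseteq Y$, $E\subseteq N\setminus Y$ and $|C|+|E|\le r$, then $C,E$ are free.*

*Proof.* Use induction on $|C|+|E|$, assuming both sets are nonempty. Their union is not tied, so it splits into nonempty free parts $C_1E_1$ and $C_2E_2$, with $C_i\subseteq C$ and $E_i\subseteq E$. By induction, each pair $C_i,E_i$ is free. The whole therefore has the atomic type of four independent copies $C_1',E_1',C_2',E_2'$. These satisfy $C_1'C_2'\perp_ME_1'E_2'$. ∎

**Lemma 6.** *The component $Y$ has finite diameter.*

*Proof.* Take an induced path of $G$, and let $W$ be a finite union of tied sets witnessing its edges. Consider the finitely many pairs of tuples from $W$ of total length at most $r$.

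Choose a finite $B\subseteq M$ at which (F1) fails for all the non-free pairs. Choose a finite $B'\subseteq M$ containing a witness of (F1) at $B$ for each free pair. A pair is then free exactly when it has such a witness in $B'$.

As $\Sigma$ is finite, this is a fixed first-order condition with predicates for $B$ and $B'$. So is the relation of lying in a common tied subset of $W$, and the given path is induced for that relation. Lemma 2 bounds its length. ∎

**Lemma 7.** *The tuples of length at most $r$ from $Y$ have finitely many atomic types over $M$.*

*Proof.* Suppose that $\bar c_0,\bar c_1,\dots$ have equal length and distinct atomic types. Let $\mathcal U$ be a nonprincipal ultrafilter on $\mathbb N$. Let $(N^*,M^*)$ be the ultrapower of $(N,M)$ by the product $\mathcal U\otimes\mathcal U$, embedded over $N$ in the saturated model. Let $\bar c$ and $\bar c'$ be represented by $(i,j)\mapsto\bar c_i$ and $(i,j)\mapsto\bar c_j$.

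Both projections of the product are $\mathcal U$, so $\bar c\equiv_M\bar c'$. The product concentrates on $i\ne j$ and $\Sigma$ is finite, so $\bar c$ and $\bar c'$ have different atomic types over $M^*$.

Freeness is expressed by the same first-order formulas in $(N,M)$ and $(N^*,M^*)$. Namely, in (F2) we quantify over the parameters of $\alpha_{\bar c}$ in the distinguished submodel, requiring correctness on that submodel. By Lemma 6 and Łoś's theorem, all entries of $\bar c$ and $\bar c'$ thus lie in the component of $a$ for $(N^*,M^*)$.

The type over $Ma$ of any tuple from $M^*$ is finitely satisfiable in $M$, so $a\perp_MM^*$. By Lemma 4 and Zorn's lemma, $N^*$ has a partition $A,B$ with $a\in A$, $M^*\subseteq B$ and $A\perp_MB$. Then $A\perp_{M^*}B$, so no tied set meets both parts.

Hence $\bar c$ and $\bar c'$ lie in $A$, and both are independent from $M^*$ over $M$. By (S2) they have the same type over $M^*$, a contradiction. ∎

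A *rule* $\rho$ with parameter variables $\bar z$ acts on each atom $\alpha(\bar x,\bar y)$ whose variables are divided into two nonempty lists. It assigns to it a Boolean combination $\alpha^\rho$ of atoms in $\bar x\bar z$ and atoms in $\bar y\bar z$. A set $Z$ is a *$\rho$-module over $\bar b$* if
$$\alpha(\bar c,\bar e)\leftrightarrow\alpha^\rho(\bar c,\bar e,\bar b)$$
for all such atoms, all $\bar c$ inside $Z$ and all $\bar e$ outside $Z$. Up to renaming there are finitely many atoms, so this is a first-order condition when $Z$ is definable.

**Lemma 8.** *There are a tuple $\bar b$ in $M$, a rule $\rho$ and a formula $\theta(x,y,\bar z)$ such that $\theta$ defines an equivalence relation in every structure and for all parameters, $Y$ is a class of $\theta(x,y,\bar b)$, and $Y$ is a $\rho$-module over $\bar b$.*

*Proof.* By Lemma 7, we can choose a finite $\bar b$ with the following properties, for tuples of length at most $r$.

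1. It distinguishes the atomic types over $M$ of tuples from $Y$.
2. It contains the parameters of $\alpha_{\bar c}$, for every parameter-free atom $\alpha$ and one $\bar c$ of each such type.
3. For every tied subset of $Y$ and every division of it into nonempty $\bar c,\bar e$, it contains the parameters of a failing instance of (F2).

Let $\alpha^\rho$ identify the type of $\bar x$ over $\bar b$ and then apply the corresponding $\alpha_{\bar c}(\bar y)$. By Lemma 5, $Y$ is a $\rho$-module.

Let $\varepsilon(x,y,\bar b)$ say that $x$ and $y$ occur in a tuple whose atomic type over $\bar b$ is that of an enumeration of a tied subset of $Y$. Every edge of $G$ in $Y$ is an $\varepsilon$-edge.

No $\varepsilon$-edge leaves $Y$. Otherwise its tuple would split into nonempty $\bar c'$ inside $Y$ and $\bar e'$ outside. Let $\bar c,\bar e$ be the corresponding parts of the tied set. By property 1, $\bar c$ and $\bar c'$ have the same atomic type over $M$. By property 3, (F2) then fails for $\bar c',\bar e'$, contradicting Lemma 5.

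Let $\theta$ say that $x$ and $y$ have the same $\varepsilon$-ball, with radius the diameter of $Y$. ∎

### Building the tree model

Fix a sequence of triples $(\psi_i,\theta_i,\rho_i)$, for $i\ge0$. Here $\psi_i(x,\bar z)$ is a $\Sigma$-formula, $\theta_i(x,y,\bar z)$ is a $\Sigma$-formula that always defines an equivalence relation, and $\rho_i$ is a rule. We arrange that triple $i$ uses only the parameter variables $z_1,\dots,z_{2i}$, and that every possible triple occurs.

For $A\in\mathcal T$, we build partitions $E_0\supseteq E_1\supseteq\cdots$, starting from the total relation. Each class $X$ of $E_i$ carries a tuple $b_1,\dots,b_{2i}$. Step $i$ treats $X$ as follows.

1. Choose $b_{2i+1}\in A$ satisfying $\psi_i(x,b_1,\dots,b_{2i})$ if possible, and arbitrarily otherwise.
2. Choose $b_{2i+2}\in X$.
3. Using these parameters, call a class of $\theta_i$ in $A$ *good* if it is a $\rho_i$-module and contains none of $b_1,\dots,b_{2i+2}$.
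4. Divide $X$ into its nonempty intersections with good classes and, if nonempty, the *rest*. All these children carry the extended tuple.

Thus a fixed formula $\xi_i(x,y,b_1,\dots,b_{2i+2})$ defines $E_{i+1}$ on $X$.

**Lemma 9.** *There are $d,q$ such that, for every $A\in\mathcal T$, the relations $E_1,\dots,E_d$ and a suitable $q$-colouring form a tree model.*

*Proof.* We first show that, for some $d$, every element is among the first $2d$ parameters on its own branch. Otherwise, take a counterexample $a_n\in A_n$ for each $d=n$. Let $N$ be a nonprincipal ultraproduct of the $A_n$. Let $a$ be represented by $(a_n)$, and let $b_j$ be represented by the $j$-th parameters on their branches.

By step 1 and the Tarski–Vaught test, $M=\{b_1,b_2,\dots\}$ is an elementary substructure of $N$. It omits $a$. The formula and rule of Lemma 8, with variables suitably renamed, occur as some $\theta_i,\rho_i$. So the $\theta_i$-class of $a$ is a $\rho_i$-module that avoids $b_1,\dots,b_{2i+4}$.

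By Łoś's theorem, the same holds for some $a_n$. Its $\theta_i$-class is then good, and hence contains its $E_{i+1}$-class. But parameter $2i+4$ was chosen from that $E_{i+1}$-class, a contradiction.

Fix such a $d$. Colour an element with three pieces of data: the atomic type of its level-$d$ tuple, a position at which it occurs in that tuple, and the levels at which its class is a rest. The number of colours is bounded.

We show by downward induction on $i$ that, for a nonempty tuple $\bar c$ within one $E_i$-class carrying $\bar b$, the pattern of $\bar c$ determines $\mathrm{atp}(\bar c\bar b)$. For $i=d$, the colours give this directly.

For $i<d$, divide $\bar c$ into pieces by $E_{i+1}$. By induction, the pattern determines the atomic type of each piece together with the extended tuple. At most one piece lies in the rest, and the others lie in distinct good classes.

If an atom involves several pieces, apply $\rho_i$ to one that is not in the rest. This is valid because the other pieces and all parameters lie outside its good class. Every resulting atom involves fewer pieces. Repeating this evaluates the atom from the types of the individual pieces. The case $i=0$ proves the lemma. ∎

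The parameters of a class may lie far outside it. The next lemma replaces them by elements that can be located with unary predicates.

**Lemma 10.** *There are fixed $\Sigma^+$-formulas that define $E_1,\dots,E_d$ in some expansion of each $A\in\mathcal T$.*

*Proof.* Take $t$ greater than $2d+2$ plus the quantifier rank of each $\xi_i$ with $i<d$. Under each node of the tree model, give distinct numbers from $1,\dots,t$ to as many children of each $t$-type as possible. The *address* of an element lists the types and numbers along its branch, with $0$ for unnumbered nodes. There are boundedly many addresses, and we record them by predicates.

Suppose that $E_0,\dots,E_i$ have been defined. Let $X$ be an $E_i$-class with extended tuple $\bar b$, and fix $x_0\in X$. Keep $x_0$ and the entries of $\bar b$ inside $X$. Replace the other entries one at a time as in Lemma 1, always choosing numbered children. This is possible because a node with at least $u+1\le t$ children of a type has at least $u+1$ numbered ones.

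Call the result $\bar b'$. An element outside $X$ is related by each $E_j$ to all elements of $X$ in the same way. Hence $xy\bar b\approx xy\bar b'$ for all $x,y\in X$. By Lemma 1, $\xi_i(x,y,\bar b')$ still defines $E_{i+1}$ on $X$.

Each entry of $\bar b'$ can now be located from any $x\in X$. An entry inside $X$ is marked by a predicate reserved for its position and the level $i$.

For an entry outside $X$, let $j<i$ be the last level at which it shares a class with $x$. Its branch below that class is numbered throughout, so it is the only element of the class with its address. Record $j$ and this address by predicates on the elements of $X$.

Substituting these descriptions into $\xi_i$ defines $E_{i+1}$. ∎

*Proof of Theorem 2.* By Lemma 9, the height $h$ is finite. Assume $h\ge1$, fix $m\ge2$, and assign ranks in the trees of that lemma. Elements have rank $0$. If the greatest rank among the children of a node is $p$, the node has rank $p+1$ when at least $m$ children have rank $p$, and rank $p$ otherwise.

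We claim that some root has rank at least $h$. Suppose instead that all roots have rank at most $g=h-1$. For $1\le j\le g$, let $F_j$ relate two elements when the highest nodes of rank at most $g-j$ on their branches coincide. These are nested equivalence relations.

Each node has fewer than $m$ children of its own rank. Give these children distinct labels from $1,\dots,m-1$, and give all other nodes the label $0$. Add to the colour of each element the ranks and labels along its branch.

Suppose that two elements share their level-$i$ node. They share the next node exactly when both of the following hold:

- their next nodes have the same rank $p$ and the same label;
- if that label is $0$, the elements are $F_{g-p}$-related.

Indeed, a child with a positive label is determined by that label. A child with label $0$ and rank $p$ is the highest node of rank at most $p$ on its branch.

So the new colours and the $F_j$ determine the old patterns. They form tree models of height $h-1$ with boundedly many colours, contradicting the definition of $h$. This proves the claim.

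Some tree therefore has a node of rank exactly $h$. Any node of rank $p\ge1$ has a descendant, possibly itself, with $m$ children of rank $p-1$. Selecting such children recursively, for $h$ stages, yields $m^h$ elements indexed by $\{1,\dots,m\}^h$.

Mark these elements by $K$, and record on each the level of the node selected on its branch at each stage. Let $D_j(u,v)$ say that $u\,E_i\,v$, where $i$ is the level recorded on $u$ for stage $j$, and $E_{d+1}$ is equality. By Lemma 10, these are first-order formulas that do not depend on $m$. Hence $\mathcal T$ defines trees of height $h$. ∎
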